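# A Sharp Nonsmooth Error Floor for Time-Varying Lion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which relations between Lion's two momentum coefficients permit a finite-time guarantee on nonsmooth nonconvex objectives. The deciding quantity is their odds ratio $k\approx(1-\beta_1)/(1-\beta_2)$. For every fixed $k\neq1$, we construct three-dimensional Lipschitz problems with bounded i.i.d. gradients on which the Goldstein gap stays above a constant. This happens even when both coefficients tend to one and the stepsizes vanish and are randomized. The result covers Lion's default ratio, delayed signs, and Nesterov momentum for Signum and diagonal Muon. A second construction handles $k\to\infty$. Conversely, we prove a finite-time bound for every Lipschitz objective when $k$ is near one and the schedule and initialization are randomized. In fixed dimension the bounds match up to a logarithm: near $k=1$, the worst-case error floor lies between $c|k-1|$ and $C|k-1|\log(e/|k-1|)$. Independence of the samples is essential, because bounded martingale noise defeats even $k=1$.

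**Keywords:** Lion, Signum, Muon, Nesterov momentum, Goldstein stationarity, nonsmooth optimization

## 1. Introduction

Lion (Chen et al., 2023) uses one momentum coefficient to form its signed direction and another to update its buffer. Equal coefficients give Signum (Bernstein et al., 2018). Nesterov momentum is also a special case, and it is the default in Muon (Jordan et al., 2024).

Without smoothness, fixed coefficients are known to fail (Karimireddy et al., 2019; Parshakova et al., 2026; Lai et al., 2026; Yu et al., 2026a). The natural remedy is to send the coefficients to one as the stepsize decreases. For a single coefficient, this gives asymptotic convergence under regularity and stability assumptions (Xiao et al., 2023; Lai et al., 2026). Finite-time Goldstein rates are known when the sign or polar map is randomized or smoothed (Yu et al., 2026b; Jiang et al., 2026; Li and Tsuchiya, 2026). These rates follow the framework of Cutkosky et al. (2023) and do not cover Lion. Yu et al. (2026a, Open Problem 14) ask the following question.

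*How must the memory lengths $\eta_t/(1-\beta_{1,t})$ and $\eta_t/(1-\beta_{2,t})$ be related for Lion to have a finite-time nonsmooth guarantee?*

We show that they must agree asymptotically. For $\beta_{1,t}\in(0,1]$ and $\beta_{2,t}\in(0,1)$, Lion is

$$s_t=\operatorname{sign}\big(\beta_{1,t}m_t+(1-\beta_{1,t})g_t\big),\qquad x_{t+1}=x_t-\eta_ts_t,\qquad m_{t+1}=\beta_{2,t}m_t+(1-\beta_{2,t})g_t.$$

Put $\alpha_t=1-\beta_{2,t}$ and

$$k_t=\frac{(1-\beta_{1,t})/\beta_{1,t}}{(1-\beta_{2,t})/\beta_{2,t}},\qquad\text{so that}\qquad s_t=\operatorname{sign}(\beta_{2,t}m_t+k_t\alpha_tg_t).\tag{1}$$

As both coefficients tend to one, $k_t$ is asymptotic to the ratio of the two memory lengths. Signum has $k=1$, and the delayed sign $\operatorname{sign}(m_t)$ has $k=0$. Nesterov momentum has $\beta_1=\beta_2^2$ and $k=1+1/\beta_2$. The default pair $(0.9,0.99)$ has $k=11$.

An *i.i.d. oracle* for a Lipschitz function $f:\mathbb R^d\to\mathbb R$ returns $g_t=g(x_t,\xi_t)$, where the $\xi_t$ are i.i.d., independent of the initialization, and $\mathbb Eg(x,\xi)=\nabla f(x)$ for almost every $x$. We measure stationarity by

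$$G_\delta(x)=\min\Big\{\|v\|_1:\ v\in\operatorname{conv}\textstyle\bigcup_{\|x'-x\|_\infty\le\delta}\partial f(x')\Big\},$$

where $\partial f$ is the Clarke subdifferential. Throughout, $c$ and $C$ are positive absolute constants.

Random stepsizes suffice to repair momentum SGD on nonsmooth objectives (Zhang and Cutkosky, 2024), so our lower bounds allow them.

**Definition 1 (Regular schedule)** *A schedule is regular if $\eta_t=\bar\eta_tu_t$ and $\alpha_t=a_tw_t$, where:*

1. *The envelopes $\bar\eta_t,a_t>0$ are deterministic, and $\bar\eta_t/\bar\eta_{t+1}$ and $a_t/a_{t+1}$ lie in $[1,1+a_t]$.*
2. *The triples $(u_t,w_t,k_t)$ are independent of each other, of the samples, and of the initialization.*
3. *$\mathbb Eu_t=\mathbb Ew_t=1$, $u_t>0$, $\mathbb Ee^{u_t/2}\le3$, and $w_t\in[1/2,2]$.*

This includes constant envelopes and power laws $a_t=(t+t_0)^{-b}$, $\bar\eta_t\propto(t+t_0)^{-b'}$ with $b,b'\in(0,1]$. It allows deterministic, uniform, and exponential stepsize multipliers. Taking $u_t=w_t$ and $\bar\eta_t=a_t/\tau$ gives the exact coupling $1-\beta_{2,t}=\tau\eta_t$.

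Table 1: Worst-case Goldstein gap relative to the gradient bound, in dimension three. The schedule hypotheses are given in the cited results.

| **Oracle** | **Ratio** | **Gap** | **Reference** |
|---|---|---|---|
| i.i.d. | $\lvert k-1\rvert\ge\lambda$, $k=O(1)$ | $\Omega(\lambda)$ | Theorem 2 |
| i.i.d. | $k\ge C\log^2T$ | $\Omega(1)$ | Theorem 4 |
| i.i.d. | $\lvert k-1\rvert\le\lambda\le1$ | $O(T^{-1/3}+\lambda\log(e/\lambda))$ | Theorem 5 |
| adapted | $k=1$ | $\Omega(1)$ | Theorem 7 |

## 2. Mismatched Momentum

Fix a horizon $T$ and a regular schedule. We say that Lion *stalls at level $\varepsilon$* if the following holds for every $\delta>0$ and every initial law with $\|x_0\|_\infty\le\bar\eta_0$ and $\|m_0\|_\infty\le a_0/4$. There are $L\in[1,a_0^{-1/2}]$, a piecewise linear $f:\mathbb R^3\to\mathbb R$, and an i.i.d. oracle with $\|g\|_1\le L$ such that

$$f(x_0)-\inf f\le C(\delta+\bar\eta_0/a_0),\qquad \Pr\big(G_\delta(x_t)\ge\varepsilon L\ \text{ for all }t<T\big)\ge\tfrac12.$$

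The instance may depend on $T$ and on the law of the schedule, but not on its realization.

**Theorem 2 (Every mismatch leaves a floor)** *Let $\lambda\in(0,1]$, $K\ge2$ and $p\ge1$. Consider a regular schedule with all $k_t\in[0,1-\lambda]$, or with all $k_t\in[1+\lambda,K]$. If*

$$\sum_{t<T}a_t^p\le1\qquad\text{and}\qquad a_0\le\Big(\frac{\lambda}{2Kp}\Big)^C,$$

*then Lion stalls at level $c\lambda/(Kp)^2$.*

For $a_t=(t+t_0)^{-b}$, take $p=2/b$ and $t_0$ large. The level is then independent of $T$. The same holds for horizon-dependent tunings $a_t\equiv T^{-b}$ with $T$ large.

The proof uses one property of $k\ne1$: with probability of order $\lambda$, the direction $s_t$ can disagree with the sign of the new buffer. One coordinate oscillates in a rippled valley, and these disagreements let it lock onto downhill ripples for long periods. Gradient noise replenishes the oscillation. The ripples then push the other two coordinates forward together, although the objective has no net slope in that direction. Their difference never moves, and it is the direction in which progress is possible. Freezing such a coordinate follows Karimireddy et al. (2019) and Yu et al. (2026a). The new ingredient is a mechanism that keeps its strength as the momentum tends to one. Proofs are in Appendices A and B.

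**Corollary 3 (Nesterov momentum and delayed signs)** *Under a regular schedule with $\sum_{t<T}a_t^p\le1$ and $a_0\le(6p)^{-C}$, Signum with Nesterov momentum and Signum with delayed signs both stall at level $c/p^2$. So does exact-polar Muon with Nesterov momentum on diagonal $3\times3$ matrices.*

Indeed, Theorem 2 applies with $\lambda=1$ and $K=3$, and the polar factor of a diagonal matrix is its entrywise sign (Parshakova et al., 2026). Delayed signs are one of the remedies proposed in Open Problem 13 of Yu et al. (2026a).

The level in Theorem 2 decays with $K$, but large ratios do not help.

**Theorem 4 (Large ratios)** *Consider a regular schedule with deterministic $k_t$ such that $(1+a_t)^{-1}\le k_{t+1}/k_t\le1+a_t$. If $k_ta_t\le c$ for all $t$ and $\sum_{t<T}e^{-c\sqrt{k_t}}\le c$, then Lion stalls at level $c$.*

The condition $k_ta_t\le c$ only says that $\beta_{1,t}$ is close to one.

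## 3. Nearly Matched Momentum

The next theorem shows that the dependence on $\lambda$ in Theorem 2 is sharp up to a logarithm.

**Theorem 5 (Finite-time Lion)** *Let $f:\mathbb R^d\to\mathbb R$ be Lipschitz, with an i.i.d. oracle satisfying $\mathbb E\|g(x,\xi)\|_1^2\le L^2$ for all $x$. Let $a_t\in(0,1/3]$ be nonincreasing, with $A=\sum_{t<T}a_t\ge4$. Run Lion with*

$$\eta_t=a_tu_t/\tau,\qquad\alpha_t=a_tw_t,$$

*where all $u_t,w_t$ are independent and uniform on $[1/2,3/2]$, and with deterministic ratios satisfying $\lambda_t:=|k_t-1|\le1$. For some $\rho\in(0,a_0]$, draw $x_0$ uniformly from an $\ell_\infty$ ball of radius $\rho/\tau$. Independently draw $m_0$ uniformly from $\{\|m\|_1\le\rho L\}$. Put $\Delta=\mathbb Ef(x_0)-\inf f$. Then for every $\delta\ge8/\tau$,*

$$\frac1A\sum_{t<T}a_t\,\mathbb EG_\delta(x_t)\le\frac{C\tau\Delta}{A}+CL\left(\frac{da_0\log(A/\rho)+d\sum_{t<T}a_t^2+d^2\sum_{t<T}a_t\lambda_t^2\log^2(e/\lambda_t)}{A}\right)^{1/2}.$$

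Terms with $\lambda_t=0$ are read as zero. The theorem needs no convexity and no lower bound on the noise, so it includes exact gradients.

The proof, in Appendix C, tracks the entropy of $(x_t,m_t)$. When $k=1$, each update is invertible given its fresh randomness and contracts volume only slowly. The state can therefore retain little information about the latest sample or stepsize, which limits the bias of the sign. When $k\ne1$, sign disagreements erase information. We bound their frequency by the same mutual information, which closes the estimate.

Bounding bias by mutual information follows Russo and Zou (2016), and the role of erasure parallels Landauer (1961). The Lyapunov function $f+\|m\|_1/\tau$ is known from continuous-time analyses (Xiao et al., 2023; Chen et al., 2024).

**Corollary 6 (The error floor)** *In Theorem 5 take $d=3$, $L=\tau=1$, $\delta=8$, $a_t\equiv T^{-2/3}$, $\rho=a_0^2$, and $k_t\equiv k$. Let $\mathrm{Err}_k(T)$ be the supremum of $\min_{t<T}\mathbb EG_\delta(x_t)$ over instances with $\Delta\le\Delta_0$, where $\Delta_0$ is a large absolute constant. With $\lambda=\min\{1,|k-1|\}$,*

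$$\frac{c\lambda}{(1+k)^2}\le\liminf_{T\to\infty}\mathrm{Err}_k(T)\le\limsup_{T\to\infty}\mathrm{Err}_k(T)\le C\lambda\log\frac e\lambda.$$

*Hence $\mathrm{Err}_k(T)\to0$ if and only if $k=1$, in which case $\mathrm{Err}_1(T)=O(T^{-1/3})$.*

The upper bound follows from Theorem 5, and is trivial for $k>2$. For the lower bound, apply Theorem 2 with $p=3/2$ and divide the objective, oracle and buffer by $L$. The initialization remains admissible because $a_0^2\le a_0/(4L)$ for large $T$.

Letting $k$ depend on $T$ changes little. If $ka_0\le c$ and $|k-1|\ge\lambda$ for a fixed $\lambda>0$, then Theorem 2 with $K=C\log^2T$ and Theorem 4 together give $\mathrm{Err}_k(T)\ge c\lambda/\log^4T$ for large $T$.

## 4. Adapted Oracles

Theorem 5 uses the fact that the law of $g_t$ depends on the past only through $x_t$. Conditional unbiasedness with a uniform bound cannot replace this assumption.

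**Theorem 7 (A uniformly bounded shield)** *For all $\eta,\delta>0$ and $\alpha\in(0,1/6]$, there are a Lipschitz $f:\mathbb R^3\to\mathbb R$ and an adapted, conditionally unbiased oracle with $\|g_t\|_1\le4005$ such that the following holds. Run Signum with any $\eta_t\in[\eta,3\eta]$ and $\alpha_t\in[\alpha,3\alpha]$, where $\alpha_t$ is known to the oracle at step $t$. If $\|x_0\|_\infty\le\eta$ and $\|m_0\|_\infty\le\alpha/8$, then $f(x_0)-\inf f\le C(\delta+\eta)$ and $G_\delta(x_t)\ge1/2$ for every $t\ge0$.*

The noise rule is adapted from the stochastic shield of Yu et al. (2026a), whose magnitude grows like $1/\alpha$. Here it stays bounded. Thus, for schedules of constant order, the i.i.d. and bounded-moment models in their Open Problem 12 have opposite answers. The proof is in Appendix D.

## 5. What Remains Open

The upper bound uses random initialization and independent randomization of the stepsize and momentum coefficient. We do not know whether its logarithm or its dependence on $d$ is necessary.

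Theorems 2 and 4 use nonconvex objectives and initializations concentrated within one stepsize. They do not cover gradient-adaptive schedules or ratios that repeatedly cross one. Corollary 3 concerns diagonal Muon with the exact polar factor, and leaves finite Newton–Schulz iterations open.

## References

J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.

L. Chen, B. Liu, K. Liang, and Q. Liu. Lion secretly solves constrained optimization: As Lyapunov predicts. *ICLR*, 2024.

X. Chen et al. Symbolic discovery of optimization algorithms. *NeurIPS*, 2023.

A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

R. Jiang, Z. Mhammedi, M. Mohri, and A. Mokhtari. Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. Preprint, 2026.

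K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

L. Lai, T. Lin, and J. Zhang. Nonsmooth optimization via orthogonalized momentum. arXiv:2609.13677, 2026.

R. Landauer. Irreversibility and heat generation in the computing process. *IBM Journal of Research and Development*, 5, 1961.

M. Li and T. Tsuchiya. Muon with finite Newton–Schulz: The smoothing benefit in nonsmooth nonconvex optimization. arXiv:2608.26288, 2026.

T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, and R. M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.

E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, 22, 2009.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

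N. Xiao, X. Hu, and K.-C. Toh. Stochastic subgradient methods with guaranteed global stability in nonsmooth nonconvex optimization. arXiv:2307.10053, 2023.

D. Yu, Y. Liu, R. Pan, L. Zhang, Y. You, and D. Zou. Finite-time nonsmooth convergence of Signum and Muon. Preprint, 2026a.

D. Yu et al. StoSignSGD: Unbiased structural stochasticity fixes SignSGD for training large language models. arXiv:2604.15416, 2026b.

Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. *ICML*, 2024.

## Appendix A. A Common Reduction

Write $x=(x^1,x^2,y)$ and $z=(x^1+x^2)/2$.

**Random ripples.** Let $1/q\ge2$ be an integer. Partition $\mathbb R$ into cells of length $\ell\le\bar\eta_0$, and split each cell into $1/q$ equal parts. Independently in each cell, choose one part uniformly. Let $\psi$ be continuous, with slope $-1$ on the chosen parts and slope $q/(1-q)$ elsewhere. It can be taken to vanish at all cell endpoints, so $|\psi|\le\ell$. We call the slope a *label*. The label $-1$ is *good* and the other is *bad*.

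Choose $\ell$ so small that $\Pr(\min_{t<T}\eta_t<\ell)\le0.01$. Suppose $z$ increases by $\eta_t$ at every step. If $y$ moves down, $z+y$ is unchanged and keeps its label. If $y$ moves up, $z+y$ enters a new cell, unless $\eta_t<\ell$. At a cost of $0.01$ in probability, we may therefore assume that each upward step draws a fresh label, good with probability $q$. The same applies to $z-y$ with the directions exchanged.

**The objective.** Let $\Phi(z,y)$ be either $|y|+\psi(z+y)$ or $\psi(z+y)+\tilde\psi(z-y)$, where $\tilde\psi$ is an independent copy. For $\nu\in(0,1]$ set

$$f(x)=\frac\nu{16}\big(2\delta+203\bar\eta_0-x^1+x^2\big)_++6\big(3000\bar\eta_0/a_0-z\big)_++\Phi(z,y).\tag{2}$$

Then $f(x_0)-\inf f\le C(\delta+\bar\eta_0/a_0)$. The oracle is exact in $x^1,x^2$ and adds mean-zero noise in $y$. At kinks it uses the right derivative of each univariate piece.

The *forced process* takes Lion's first step, and for $t\ge1$ replaces the first two entries of $s_t$ by $-1$. Let $S_t=\partial_z\Phi(z_t,y_t)\in[-2,2]$. Divide the times $t\ge1$ into consecutive deterministic *blocks* $[r,r+n)$ with $n\le a_r^{-1/2}$. A block is *complete* if $r+n<T$.

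**Lemma 8** *Suppose $a_0\le c\nu^2$ and $k_ta_t\le c\nu$. Suppose also that, with probability at least $0.9$ over all randomness including the ripples, every complete block of the forced process satisfies*

$$\sum_{r\le t<r+n}w_tS_t\le-\nu n.\tag{3}$$

*Then for some fixed ripples, Lion has $G_\delta(x_t)\ge\nu/8$ for all $t<T$ with probability at least $1/2$.*

**Proof.** By Markov's inequality, with probability at least $0.98$ we have $u_0\le100$ and $z_t<3000\bar\eta_0/a_0$ for all $t\le20/a_0$. Work on this event and on (3). Let $m,g$ denote either of the first two coordinates of the buffer and gradient.

For $t\le20/a_0$ we have $g_t\le-1$. Hence $m_t<0$ from $t=1$ on, and the forced signs are the true signs during this period. Since $a_t\ge1/(a_0^{-1}+t)$, the sum of $\alpha_t$ over $1\le t\le10/a_0$ is at least one. So some block starts during this period with $m\le-1/2$, unless the horizon ends first.

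On a block, $m_{r+n}=\Pi m_r+\sum_t\omega_tg_t$, where $\Pi\ge1-2a_rn$ and $\omega_t=a_rw_t(1+O(\sqrt{a_0}))$. Because $g_t\le\nu/16+S_t/2$, (3) gives $\sum_t\omega_tg_t\le-\nu a_rn/4$. Thus $m_r\le-\nu/8$ implies $m_{r+n}\le-\nu/8$. Inside such a block, complete or not,

$$m_t\le-\nu/8+O(\sqrt{a_0})\le-\nu/16.$$

By (1), the true sign is again $-1$.

Lion therefore coincides with the forced process, and $|x_t^1-x_t^2|\le202\bar\eta_0$ throughout. Every subgradient $v$ at a point within distance $\delta$ of $x_t$ has $v_2-v_1=\nu/8$, so $G_\delta(x_t)\ge\nu/8$. Averaging over the ripples finishes the proof. □

## Appendix B. Proofs for Mismatched Momentum

**Proof of Theorem 2.** Set

$$P=60p,\quad\kappa=\frac1{4P},\quad\frac1q=\Big\lceil\frac{C_1K}\kappa\Big\rceil,\quad\sigma=\frac{C_2}{q\lambda},\quad\theta=\frac{100}{\sigma^2},\quad D=\sigma^9.$$

We choose the absolute constant $C_1$ large, and then $C_2$. The constants in the drift estimates below do not depend on these choices. The hypothesis on $a_0$ lets us assume $2D\le a_0^{-1/20}$.

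Use $\Phi=|y|+\psi(z+y)$, and write $h=S_t$ for the current label. Let $\operatorname{sgn}y=1$ for $y\ge0$ and $-1$ otherwise. The mean $y$-gradient is $v=\operatorname{sgn}y+h$. The oracle has two cases.

- At a *quiet* point, meaning $y\ge0$ with a good label, it returns $g=v=0$.
- Every other point is *noisy*, and it returns $g=v+\sigma\xi$ with $\xi$ uniform on $[-1,1]$.

At noisy points, $|v|\le2$ and $v\operatorname{sgn}y\ge1/2$. The full oracle is bounded by $L=2\sigma$.

We analyze the forced process from time one. At a cost of $q+0.01$ in probability, we treat the label at $x_0$ as bad and assume $u_0\le100$. The state at time one is then independent of $\psi$, and the $y$-entries of $m_t$ and $s_t$ are almost surely nonzero for $t\ge1$.

*Step 1: Normalization.* Put $Y=y_t/\bar\eta_t$ and $M=m_t^y/a_t$. Drop the time index, write $\beta=\beta_{2,t}$, and use primes for time $t+1$. One-step expectations are conditional on the past, including the current label. We have $s=\operatorname{sign}(\beta M+kwg)$ and $|wg|\le3\sigma$. With $Y^\circ=Y-us$ and $M^\circ=M+wg$, regularity gives

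$$|Y'-Y^\circ|\le a(|Y|+u),\qquad|M'-M^\circ|\le Ca(|M|+\sigma).\tag{4}$$

A step is *active* if it is noisy and $|M|\le5K\sigma$. On every other step, $s=\operatorname{sign}M=\operatorname{sign}M'$. A state is *coasting* if it is quiet and $M>0$. A coasting trajectory moves down and keeps its good label until $Y<0$.

*Step 2: A weight that records the mismatch.* Let $M_*=\sigma/8$ if the ratios exceed one, and $M_*=-\sigma/8$ otherwise. Define

$$\chi(M)=\frac{1-e^{-\theta(M-M_*)_+}}\theta,\qquad b(M)=\Big(\frac\sigma{16}-|M-M_*|\Big)_+,\qquad\Psi=1+\theta(\chi-6144\,b).$$

Then $3/4\le\Psi\le2$, and $\Psi$ is $C/\sigma^2$-Lipschitz. Let $\mathcal J$ be the support of $b$.

Consider a noisy step and condition on $(u,w,k)$. Then $M^\circ$ is uniform on an interval that contains $M$ and has length at most $4\sigma$. Moreover,

$$\mathbb Ee^{-\theta wg}\ge(1-2\theta w)(1+\theta^2w^2\sigma^2/6)\ge1+3\theta.$$

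If the interval lies to the right of $M_*$, this gives

$$\mathbb E\chi(M^\circ)-\chi(M)\le-3e^{-\theta(M-M_*)}.\tag{5}$$

If it lies to the left, $\chi$ vanishes on it. If it contains $M_*$ and $M\notin\mathcal J$, it contains half of $\mathcal J$. Then $\mathbb Eb(M^\circ)\ge\sigma/2048$, while $\chi$ increases by at most $3\sigma$. Consequently

$$\mathbb E\Psi(M^\circ)\le\Psi(M)+(C/\sigma)\mathbf 1\{M\in\mathcal J\}.\tag{6}$$

Now suppose also that $Y\ge0$ and $M\in\mathcal J$. We claim that

$$\Pr\big(\beta M+kwg<0<\beta M+wg\big)\ge c\lambda.\tag{7}$$

For $k\ge1+\lambda$, the event holds when $-wg\in(\beta M/k,\beta M)$. For $k\le1-\lambda$, it holds when $wg\in(\beta|M|,(1+\lambda/4)\beta|M|)$. Both intervals have length at least $c\lambda\sigma$. They lie in $[-\sigma/4,\sigma/4]$, where $wg$ has density at least $1/(4\sigma)$. This proves (7).

On the event in (7), $Y$ moves up and $M'>0$. The next state is then coasting with probability $q$.

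Define $\phi=\log(1/2)$ at coasting states and $\phi=\log\Psi(M)$ elsewhere. On a quiet step put $\phi^\circ=\phi$. On a noisy step put $\phi^\circ=\log(1/2)$ if the next state is coasting, and $\phi^\circ=\log\Psi(M^\circ)$ otherwise. Coasting lowers the weight by at least $1/4$. Thus (6), (7), and $\sigma=C_2/(q\lambda)$ give

$$\mathbb Ee^{\phi^\circ-\phi}\le1\qquad\text{whenever }Y\ge0.\tag{8}$$

This is the only step that uses $k\ne1$.

*Step 3: A drift inequality.* Let $\hat Y$ be $Y$ clipped to $[-\sigma^5,\sigma^5]$. Let $\mathcal B=\{h=-1,\ M<0\}$ and $\mathcal H=\{M\operatorname{sgn}Y>0\}$. Define

$$\begin{aligned}V={}&D+|Y|+|M|+3\cdot\mathbf 1_{\mathcal B}+(3/q)\mathbf 1_{\mathcal H}\\&+\kappa\big[\phi Y_++0.2Y_-+0.3M_++0.1M_-+\chi(M)-0.01\hat Y\tanh(M/\sigma^3)\big].\end{aligned}$$

Then $V\ge D+(|Y|+|M|)/2$ and $V_1\le2D$. We claim that whenever $V\le a^{-1/10}$,

$$V'-V=\kappa Y_+(\phi^\circ-\phi)+R,\qquad|R|\le C(\sigma^3+u),\tag{9}$$

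$$\mathbb ER\le-\kappa/20+C\sigma\,\mathbf 1\{\text{active and }|Y|<\sigma^5\}.\tag{10}$$

By (4), replacing $(Y',M',\phi')$ by $(Y^\circ,M^\circ,\phi^\circ)$ outside the two indicators changes $V'$ by at most $Ca(V+u)V\le q(1+u)$. This remains true when coasting ends, since then $Y'_+=Y^\circ_+=0$. Now write

$$\phi^\circ Y^\circ_+-\phi Y_+=Y_+(\phi^\circ-\phi)+\phi^\circ(Y^\circ_+-Y_+).$$

The bound (9) follows term by term.

In the $\tanh$ term, the change of $\hat Y$ contributes at most $0.01\kappa$ in expectation. On a noisy step, Taylor's formula and $v\operatorname{sgn}Y\ge1/2$ give

$$\mathbb E\big[\hat Y\big(\tanh(M^\circ/\sigma^3)-\tanh(M/\sigma^3)\big)\big]\ge\frac{|\hat Y|\operatorname{sech}^2(M/\sigma^3)}{4\sigma^3}.$$

So the change of $M$ in this term never increases $\mathbb ER$. On an active step with $|Y|\ge\sigma^5$, it decreases $\mathbb ER$ by at least $\kappa\sigma^2/800$. All other contributions are $O(\sigma)$. This proves (10) for active steps.

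Consider an inactive step. Here $\phi^\circ=\phi+O(1/\sigma)$, and the state cannot enter $\mathcal H$. The coordinate $Y$ can cross zero only from $\mathcal H$, and then the state leaves $\mathcal H$. A crossing adds at most $3(u-|Y|)_+$ to the linear change of the $Y$-terms, and it subtracts $3/q$. The net effect is at most $3(u-1/q)_+$, which has mean $O(q)$. The probability that the next state lies in $\mathcal B$ is at most $q$. Up to an additive $0.01\kappa+O(q)$, we obtain the following bounds.

| Label | State | Upper bound on $\mathbb ER$ |
|---|---|---|
| bad | $Y\ge0,\ M<0$ | $1-(1+0.1\kappa)$ |
| bad | $Y<0,\ M<0$ | $-(1+0.2\kappa)+(1+0.1\kappa)$ |
| bad | $Y<0,\ M>0$ | $(1+0.2\kappa)-(1+0.3\kappa)$ |
| bad | $Y\ge0,\ M>0$ | $-(1+\kappa\phi)+(1+0.3\kappa)-3\kappa e^{-\theta(M-M_*)}$ |
| good | $M<0$ | $1+\kappa-3$ |
| good | $M>0$ | $-1+\kappa$ |

Noisy states with $M>0$ use (5). In the fourth row, $\phi=\log(2-\zeta)$ with $\zeta=e^{-\theta(M-M_*)}\in[0,1]$, and $\log(2-\zeta)+3\zeta\ge\log2$. Every row is therefore at most $-0.1\kappa$, which proves (10).

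*Step 4: The oscillation stays small.* Since $2P\kappa Y_+/V\le1$, Cauchy–Schwarz, Jensen's inequality and (8) give

$$\mathbb E(V'/V)^P\le\mathbb Ee^{P(V'-V)/V}\le\big(\mathbb Ee^{2PR/V}\big)^{1/2}\le\Big(1+\frac{2P}V\mathbb ER+\frac{CP^2\sigma^6}{V^2}\Big)^{1/2}.$$

The last inequality uses (9) and $\mathbb Ee^{u/2}\le3$. As $V\ge\sigma^9$, the right side is at most one unless the indicator in (10) is one. In that case it is at most two, and $V\le2D$. Hence $\mathbb E(V')^P\le V^P+(2D)^P$.

Let $t_*$ be the first $t\ge1$ with $V_t>a_t^{-1/10}$. Then $\mathbb EV_{t\wedge t_*}^P\le t(2D)^P$. Monotonicity of $a_t$ and $\sum_{t<T}a_t^p\le1$ imply $t\le a_t^{-p}$ for $t<T$. Therefore

$$\Pr(t_*=t)\le a_t^{-p}\big(2Da_t^{1/10}\big)^P\le a_t^{2p},\qquad\text{so}\qquad\Pr(t_*<T)\le a_0.$$

*Step 5: Good labels are frequent.* Let $W=5K\sigma$. Define $H(M)=M^2/(2W)$ for $|M|\le W$ and $H(M)=|M|-W/2$ otherwise. Put $\mathcal E=|Y|+H(M)$.

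We first bound the mean change of $\mathcal E$ under $(Y,M)\mapsto(Y^\circ,M^\circ)$.

- On an inactive noisy step, convexity gives at least $-s\operatorname{sgn}Y+sv=sh$.
- On a quiet step, it is at least $-1$.
- On an active step, $wg$ points toward zero and has size at least $\sigma/4$ with probability at least $1/8$. The curvature of $H$ then gives at least $c\sigma^2/W-3$.

Including the error from (4), before time $t_*$ we have

$$\mathbb E\mathcal E'-\mathcal E\ge-\mathbf 1\{h=-1\}-4q+(c\sigma/K)\mathbf 1\{\text{active}\}.$$

By (8), $Y_+\mathbb E(\phi^\circ-\phi)\le0$. So for a suitable absolute constant $C_3$, and $C_1$ large enough, the function $F=V-C_3K\mathcal E$ satisfies

$$\mathbb EF'-F\le-\kappa/40+C_3K\,\mathbf 1\{h=-1\}.\tag{11}$$

Use blocks of length $n=\lfloor a_r^{-1/2}\rfloor$. On a block, the martingale differences $X_t$ of $F$, stopped at $t_*$, have $L^P$ norm at most $CKa_r^{-1/10}$ by (9). For martingale differences and $P\ge2$, one has $\|\sum_tX_t\|_P^2\le(P-1)\sum_t\|X_t\|_P^2$ (Rio, 2009). Thus

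$$\Pr\Big(\Big|\sum_tX_t\Big|>\frac{\kappa n}{160}\Big)\le\big(CKP^{3/2}a_r^{3/20}\big)^P\le a_r^{2p}.$$

These probabilities sum to at most $a_0$. If $t_*\ge T$, then also $|F|\le CKa_r^{-1/10}\le\kappa n/320$ at both ends of every complete block.

Outside the excluded events, summing (11) shows that every complete block contains at least $4\nu n$ steps with a good label, where $\nu=\kappa/(320C_3K)$. Hence

$$\sum_tw_tS_t\le-2\nu n+4qn\le-\nu n.$$

The excluded events have total probability below $0.1$. Lemma 8 now gives the level $\nu/(16\sigma)\ge c\lambda/(Kp)^2$. □

**Proof of Theorem 4.** Take $q=1/2$ and $\Phi=\psi(z+y)+\tilde\psi(z-y)$. The labels $h,\tilde h$ lie in $\{\pm1\}$, and $S=h+\tilde h$. Define the $y$-gradient $g$ as follows.

- If both labels are good, $g$ is uniform on $[-1,1]$.
- If both are bad, $g$ is uniform on $\{\pm1\}$.
- If they differ, $g=-h$ with probability $3/4$ and $g=11h$ with probability $1/4$.

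In each case $\mathbb Eg=h-\tilde h$, as required. The full oracle is bounded by $L=20$.

Put $\mu=m_t^y/(k_ta_t)$, so that $s=\operatorname{sign}(\beta\mu+wg)$. Suppose $|\mu|\le1/4$. In the first case, $\mathbb Es$ has the sign of $\mu$ and magnitude at least $|\mu|/3$. In the second, $\mathbb Es=0$. In the third, $\mathbb Es=-h/2$. An upward step redraws $h$ and a downward step redraws $\tilde h$. With $\Gamma=2(h-\tilde h)$, it follows that

$$S+2\,\mathbb E(S'-S)=(h-\tilde h)\,\mathbb Es=-\mathbf 1\{h\ne\tilde h\},\qquad\mathbb E[wg+\Gamma'-\Gamma]=S\,\mathbb Es.\tag{12}$$

Also, the next two labels differ with conditional probability $1/2$.

Use blocks of length $n=\lfloor\sqrt{k_r}\rfloor$. For small $c$, the hypotheses force every $k_t$ to be large, so $|\mu_1|\le1/8$. Suppose a block starts with $|\mu_r|\le1/8$. Then $\mu$ changes by at most $1/32$ on the block, and

$$\mu_{r+n}-\mu_r=k_r^{-1}\Big(\sum_tw_tg_t+O(nk_ra_r)\Big).\tag{13}$$

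By (12) and Azuma's inequality, the following statements hold except with probability $Ce^{-c'n}$, for an absolute $c'>0$.

First, $\sum_tS_t$ and $\sum_tw_tS_t$ are at most $-0.4n$. In particular, both labels are good on at least $0.2n$ steps.

Second, if $|\mu_r|\ge1/16$, then $\operatorname{sign}(\mu_r)\sum_tw_tg_t\le-n/300$. Indeed, $\operatorname{sign}(\mu_r)\,S\,\mathbb Es\le-1/48$ when both labels are good, and $S\,\mathbb Es=0$ otherwise.

By (13), these statements imply $|\mu_{r+n}|\le1/8$. Induction and a union bound give (3) with $\nu=0.4$, and Lemma 8 applies. □

## Appendix C. Proofs for Nearly Matched Momentum

Write $\mathsf h$ for differential entropy, $I$ for mutual information, and $\mathrm{TV}$ for the total variation distance between laws.

**Lemma 9** *Let $(\Theta_v)_{v\in\mathbb R}$ be a measurable one-parameter group of bijections. Let $U$ be independent of $X$, with density at least $1/(2\ell)$ on an interval of length $\ell$. Then $\mathrm{TV}(\Theta_vX,X)\le C\sqrt{I(U;\Theta_UX)}$ for $0\le v\le6\ell$.*

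**Proof.** Put $e(u)=\mathrm{TV}(\Theta_uX,\Theta_UX)$. Pinsker's inequality gives $\mathbb Ee(U)\le\sqrt{I(U;\Theta_UX)/2}$. Bijections preserve total variation, so $\mathrm{TV}(\Theta_vX,X)\le e(u)+e(u+v)$ for every $u$. For $v\le\ell/2$, averaging over the first half of the interval gives $\mathrm{TV}(\Theta_vX,X)\le8\,\mathbb Ee(U)$. The left side is subadditive in $v$, which gives the claim. □

**Proof of Theorem 5.** Let $Z_t=(x_t,m_t)$, $N_t=(x_t,m_{t+1})$, and $s_t^\circ=\operatorname{sign}(m_{t+1})$. Given the fresh randomness, the map $Z_t\mapsto N_t$ is a bijection that multiplies volume by $\beta_{2,t}^d$. The map $N_t\mapsto Z_{t+1}$ is a piecewise translation with at most $3^d$ pieces. By induction these variables have bounded densities. They also have finite first moments, so their entropies are finite. Almost surely, $s_t,s_t^\circ\in\{\pm1\}^d$.

Define

$$I_t=I\big((\xi_t,w_t);N_t\big),\qquad J_t=I\big(\eta_t;(Z_{t+1},s_t)\big),\qquad\pi_{t,i}=\Pr(s_{t,i}\ne s^\circ_{t,i}).$$

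*Step 1: Entropy balance.* The volume formula gives

$$I_t=\mathsf h(N_t)-\mathsf h(Z_t)+d\,\mathbb E\log(1/\beta_{2,t}).$$

The flow $(x,m,s)\mapsto(x-vs,m,s)$ preserves the product of Lebesgue and counting measure, and $\eta_t$ is independent of $(N_t,s_t)$. Hence

$$J_t=\mathsf h(Z_{t+1},s_t)-\mathsf h(N_t,s_t)\le\mathsf h(Z_{t+1})-\mathsf h(N_t)+\sum_i\pi_{t,i}\log(e/\pi_{t,i}).$$

Here we used that $Z_{t+1}$ determines $s_t^\circ$, and that the binary entropy of $\pi$ is at most $\pi\log(e/\pi)$. Adding the two relations gives

$$I_t+J_t\le\mathsf h(Z_{t+1})-\mathsf h(Z_t)+3da_t+\sum_i\pi_{t,i}\log(e/\pi_{t,i}).\tag{14}$$

*Step 2: Disagreements are rare.* The variable $o=\alpha_t/\beta_{2,t}$ is at most $3a_t$, has density at most $1/a_t$, and is independent of $(Z_t,\xi_t)$. By (1), a disagreement in coordinate $i$ requires $g_{t,i}\neq0$, and requires $r=-m_{t,i}/g_{t,i}$ to lie between $o$ and $k_to$. Then $0<r\le6a_t$ almost surely, and $|o-r|\le3\lambda_ta_t$. Thus

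$$\pi_{t,i}\le6\lambda_t\Pr(0<r\le6a_t).$$

Fix $\xi_t=\xi$ and consider the flow

$$\Theta_v(x,m)=\big(x,\ g(x,\xi)+e^{-v}(m-g(x,\xi))\big).$$

We have $N_t=\Theta_UZ_t$ with $U=\log(1/\beta_{2,t})$, and $U$ satisfies the hypothesis of Lemma 9 with $\ell\in[a_t,2a_t]$. The map $\Theta_{6a_t}$ moves every point with $0<r\le6a_t$ out of the set $\{m_ig_i(x,\xi)<0\}$, and moves no point into it. Hence

$$\Pr(0<r\le6a_t\mid\xi_t=\xi)\le\mathrm{TV}(\Theta_{6a_t}Z_t,Z_t).$$

Apply Lemma 9, average over $\xi$, and use $I(w_t;N_t\mid\xi_t)\le I_t$. This yields

$$\pi_{t,i}\le C\lambda_t\sqrt{I_t}.\tag{15}$$

*Step 3: Closing the estimate.* Concavity gives $\pi\log(e/\pi)\le\lambda^2+2\pi\log(1/\lambda)$ for $\lambda\in(0,1]$. By (15) and Young's inequality, the last sum in (14) is at most $I_t/2+Cd^2\lambda_t^2\log^2(e/\lambda_t)$. It vanishes if $\lambda_t=0$.

For $t\le T$, the point $x_t$ lies in a cube of radius $(\rho+2A)/\tau$. Also $\mathbb E\|m_t\|_1\le L$, so comparison with a Laplace density gives $\mathsf h(m_t)\le d\log(2eL/d)$. Since $\mathsf h(m_0)\ge d\log(2\rho L/d)$, we obtain

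$$\mathsf h(Z_t)-\mathsf h(Z_0)\le Cd\log(A/\rho).$$

Sum (14) over each initial segment, and then sum by parts against the nonincreasing weights $a_t$. Writing $B$ for the numerator under the square root in the theorem, we get

$$\sum_{t<T}a_t(I_t+J_t)\le CB.\tag{16}$$

*Step 4: Descent.* The point $x_t$ has a density and $s_t$ takes finitely many values. By Rademacher's and Fubini's theorems, almost surely

$$f(x_{t+1})-f(x_t)=-\int_0^{\eta_t}\langle\nabla f(x_t-vs_t),s_t\rangle\,dv.$$

The integrand is bounded by $L$. Lemma 9, applied to the flow in Step 1, gives

$$\tau\,\mathbb E[f(x_{t+1})-f(x_t)]\le-a_t\,\mathbb E\langle\nabla f(x_t),s_t\rangle+CLa_t\sqrt{J_t}.$$

By (15), replacing $s_t$ with $s_t^\circ$ changes the expected inner product by at most

$$2L\min\{1,Cd\lambda_t\sqrt{I_t}\}\le CL\big(d\lambda_t+\sqrt{I_t}\big).$$

Next let $\mathsf P$ be the joint law of $((\xi_t,w_t),N_t)$ and $\mathsf Q$ the product of its two marginals. The function $\varphi=\langle wg(x,\xi),\operatorname{sign}m\rangle$ has second moment at most $CL^2$ under both laws. Squared Hellinger distance is at most relative entropy, so Cauchy–Schwarz gives

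$$\big|\mathbb E\langle w_tg_t-\nabla f(x_t),s_t^\circ\rangle\big|=|\mathbb E_{\mathsf P}\varphi-\mathbb E_{\mathsf Q}\varphi|\le CL\sqrt{I_t}.$$

Finally, $\alpha_t\langle g_t,s_t^\circ\rangle\ge\|m_{t+1}\|_1-\beta_{2,t}\|m_t\|_1$. For $\mathcal L_t=\mathbb E[\tau f(x_t)+\|m_t\|_1]$, these estimates combine to

$$\mathcal L_{t+1}-\mathcal L_t\le-a_t\,\mathbb E\|m_t\|_1+CLa_t\big(\sqrt{I_t}+\sqrt{J_t}+d\lambda_t\big).$$

Sum over $t$, and use Cauchy–Schwarz, (16), and $\|m_0\|_1\le a_0L$. This gives

$$\sum_{t<T}a_t\,\mathbb E\|m_t\|_1\le\tau\Delta+CL\sqrt{AB}.\tag{17}$$

*Step 5: From the buffer to the Goldstein gap.* Split $[0,T)$ into consecutive groups whose $a_t$-mass lies in $[1,4/3]$, and attach a remainder of mass below one to the last group. There are at least three groups.

Take three consecutive groups. Their iterates lie within distance $8/\tau$ of one another. Choose $r$ in the first and $r'$ in the third, each minimizing $\mathbb E\|m_t\|_1$ in its group. Then

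$$m_{r'}-\Pi m_r=\sum_{r\le t<r'}\omega_tg_t,\qquad0\le\omega_t\le\tfrac32a_t,\qquad\sum_t\omega_t=1-\Pi\ge1-e^{-1/2}.$$

The weights depend only on the $w_t$. Conditionally on these variables, the errors $g_t-\nabla f(x_t)$ are martingale differences. Every time $j$ in the three groups therefore satisfies

$$\mathbb EG_\delta(x_j)\le C\Big(\mathbb E\|m_r\|_1+\mathbb E\|m_{r'}\|_1+L\Big(d\sum_{r\le t<r'}a_t^2\Big)^{1/2}\Big).$$

Each minimum is at most the sum of $a_t\mathbb E\|m_t\|_1$ over its group. There are at most $A$ triples, and each group belongs to at most three of them. Summing and using Cauchy–Schwarz gives

$$\sum_{t<T}a_t\,\mathbb EG_\delta(x_t)\le C\sum_{t<T}a_t\,\mathbb E\|m_t\|_1+CL\sqrt{AB}.$$

Together with (17), this proves the theorem. □

## Appendix D. Proof for Adapted Oracles

**Proof of Theorem 7.** Let $\psi$ have period $18\eta$, with slope $-2$ (good) on $[-3\eta,3\eta)$ and slope $1$ (bad) on $[3\eta,15\eta)$. In the coordinates of Appendix A, set

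$$f(x)=\tfrac14(2\delta+3\eta-x^1+x^2)_++\psi(z+y)+\psi(z-y).$$

The oracle is exact unless both labels are good and $|(1-\alpha_t)m_t^y|<2000\alpha$. In that case it chooses $g_t^y$ so that $m^y_{t+1}\in\{\pm2000\alpha\}$, with conditional mean $(1-\alpha_t)m_t^y$. Then $g_t^y$ has conditional mean $0=\partial_yf(x_t)$, and $|g_t^y|\le4000$.

We show by induction that at least one label is always good. Both are good initially. While one is good, the first two gradient coordinates are at most $-1/4$. Hence the corresponding coordinates of $m_{t+1}$ are negative, and $x^1$ and $x^2$ both increase by $\eta_t$.

After a step with two good labels, $|m^y|\ge2000\alpha$. By symmetry assume $m^y<0$. Then $z-y$ stays fixed, and $z+y$ advances by an amount in $[2\eta,6\eta]$. While this continues, $z+y$ cannot skip a good interval, and it meets at most six bad labels in a row. On each of these steps $g_t^y=3$, so $m^y_{t+1}\le m_t^y/2+9\alpha$. Throughout the run,

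$$m^y\le-2000\alpha/64+18\alpha<0.$$

The direction therefore persists until both labels are good again, which completes the induction.

It follows that $x^1-x^2$ never changes. Every subgradient $v$ at a point within distance $\delta$ of the trajectory has $v_2-v_1=1/2$, so $G_\delta(x_t)\ge1/2$ for all $t$. □
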